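# Stochastic ADMM under Integer Constraints Solves the Convex Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the Stochastic ADMM of Ouyang, He and Gray computes when its second block is restricted to a grid of integer points. For smooth convex losses, we prove that the unmodified algorithm converges almost surely to the solution set of the convex relaxation. This holds for every fixed penalty, every starting point and arbitrarily small nondegenerate sampling noise. Without noise it is false. The discrete iterates never settle, and for a generic relaxed solution their empirical law is independent randomized rounding. Earlier convergence theorems for ADMM on discrete sets assume large penalties and exact or asymptotically exact updates, and they yield only stationary grid points. We also show that with an $\ell_0$ penalty the algorithm converges to a stationary point for a different, explicit penalty, whose height is $\pi^2/12$ times the original.

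## 1 Introduction

The Alternating Direction Method of Multipliers (ADMM) [2] treats two blocks of variables in turn. The Stochastic ADMM of Ouyang, He and Gray [1] takes a single-sample gradient step with vanishing stepsize in the first block, keeps the penalty fixed, and minimizes exactly in the second block. Its analysis needs the second block to be convex, but the algorithm itself does not. On an integer grid the exact minimization is a rounding, and ADMM with rounding is a common heuristic in mixed-integer programming [3] and network quantization [4].

The theory of nonconvex ADMM describes convergence to feasible stationary points. Li and Pong [5] treat a general nonconvex block with a large penalty. Huang et al. [6] prove that, for a large penalty and sufficiently accurate subproblem solutions, limit points are grid points fixed by a projected gradient step. Lucas et al. [7] obtain convergence to a grid point with rapidly growing penalties, and Bian, Liang and Zhang [8] allow stochastic gradients that are variance reduced.

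Relaxations are known to appear for other algorithms. Dual subgradient methods over nonconvex sets solve the relaxation in time average, up to an error proportional to the dual step [9]. For straight-through SGD, weights that stop changing are linked to optimality over a box [10]. We know of no result that identifies the limit of the algorithm of [1] on a discrete set.

### 1.1 Integer Setting for Stochastic ADMM

We study
$$\min_{x\in\mathcal X,\ y\in\mathcal Y}\ \mathbb E_\xi\,\theta_1(x,\xi)+\theta_2(y)\quad\text{s.t. } x-y=0. \tag{1}$$
Here $\mathcal Y=\prod_{i=1}^d\{0,1,\dots,N_i\}$ with $N_i\ge1$, and $\theta_2(y)=\sum_i\psi_i(y^i)$ with each $\psi_i$ convex and finite. The set $\mathcal X$ is a compact box containing $\mathcal Y$ in its interior. Other grids with a common spacing, such as $\{-1,1\}^d$, reduce to this one by translation and scaling.

Write $\theta_1(x)=\mathbb E_\xi\theta_1(x,\xi)$. Let $\hat\psi_i$ interpolate $\psi_i$ linearly between the integers of $[0,N_i]$, and let it be $+\infty$ outside. The *convex relaxation* of (1) and its solution set are
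$$\hat\theta(x)\equiv\theta_1(x)+\sum_i\hat\psi_i(x^i),\qquad \mathcal S\equiv\arg\min\hat\theta .$$

### 1.2 Our Contributions

We prove that Stochastic ADMM converges almost surely to $\mathcal S$. There is no condition on the penalty and no residual error, although the dual step is constant. In particular, a grid point outside $\mathcal S$ is the limit with probability zero, even if it is the global minimizer of (1). We also determine the limiting distribution of the discrete iterates and the multiplier, and extend the analysis to nonconvex losses and to the $\ell_0$ penalty.

Several ingredients are classical. The rounding loop is a sigma-delta modulator, whose description by rotations is well known [11]. Our passage to a differential inclusion follows Benaïm, Hofbauer and Sorin [12]. Locking at rational frequencies is an instance of resonance [13], escape from a weakly damped well goes back to Kramers [14], and the cross term in our Lyapunov function is a standard device for Langevin equations [15].

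The main new step is to show that every spurious locked state is left for good. Nonconvergence theorems such as Pemantle's [16] concern unstable equilibria, whereas these states can attract the noiseless algorithm.

### 1.3 Notations

Superscripts index coordinates, and $\partial_i$ is a partial derivative. The $\sigma$-field $\mathcal F_k$ is generated by the i.i.d. samples $\xi_1,\dots,\xi_k$. With $\theta_1'(x,\xi)$ the sampled gradient, we put
$$\delta_{k+1}\equiv\theta_1'(x_k,\xi_{k+1})-\nabla\theta_1(x_k),\qquad \bar x_t\equiv\frac1t\sum_{k=1}^tx_k,\qquad \bar y_t\equiv\frac1t\sum_{k=1}^ty_k .$$
We write $\{\alpha\}$ for the fractional part of $\alpha$ and $q(\alpha)$ for its denominator in lowest terms, with $q(\alpha)=\infty$ for irrational $\alpha$.

### 1.4 Assumptions

The following are in force throughout.

**Assumption 1.** $\nabla\theta_1$ is Lipschitz on $\mathbb R^d$.

**Assumption 2.** There are $M,\nu>0$ such that, for all $i$ and $k$,
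$$\mathbb E[\delta^i_{k+1}\mid\mathcal F_k]=0,\qquad |\delta^i_{k+1}|\le M,\qquad \mathbb E[(\delta^i_{k+1})^2\mid\mathcal F_k]\ge\nu^2 .$$

**Assumption 3.** The stepsizes $\eta_k>0$ are nonincreasing, $\eta_k\log^2k\to0$, and $\sup_k(1/\eta_{k+1}-1/\eta_k)<\infty$.

The three stepsize rules of [1] have the forms $c/\sqrt k$, $c/k$ and $1/(L+c\sqrt k)$. All satisfy Assumption 3.

## 2 Stochastic ADMM Algorithm on a Grid

For problem (1), the algorithm of [1] reads as follows. Ties are broken by any fixed rule.

> **Algorithm 1.** Fix $\beta>0$, $x_0\in\mathcal X$, $y_0\in\mathcal Y$ and $\lambda_0=0$. For $k=0,1,2,\dots$:
>
> 1. $x_{k+1}\leftarrow\arg\min_{x\in\mathcal X}\ \langle\theta_1'(x_k,\xi_{k+1}),x\rangle+\frac\beta2\|x-y_k-\lambda_k/\beta\|^2+\frac{\|x-x_k\|^2}{2\eta_{k+1}}$.
> 2. $y_{k+1}\leftarrow\arg\min_{y\in\mathcal Y}\ \theta_2(y)+\frac\beta2\|x_{k+1}-y-\lambda_k/\beta\|^2$.
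> 3. $\lambda_{k+1}\leftarrow\lambda_k-\beta(x_{k+1}-y_{k+1})$.

Put $e_k\equiv-\lambda_k/\beta$ and $h_k\equiv\eta_{k+1}/(1+\beta\eta_{k+1})$. With $\Pi$ the projection onto $\mathcal X$, Lines 1 and 3 become, for $k\ge1$,
$$x_{k+1}=\Pi\big[x_k-h_k\big(\nabla\theta_1(x_k)+\delta_{k+1}+\beta(2e_k-e_{k-1})\big)\big],\qquad e_{k}=e_{k-1}+x_{k}-y_{k}. \tag{2}$$

Thus $x_k$ moves slowly, while $e_k$ rotates modulo $1$ with frequency $x_k$. At an irrational frequency the rounding errors average to zero. At frequency $p/q$ they visit only $q$ points, and their mean can be as large as $1/(2q)$. This mean can cancel the gradient and lock the coordinate at $p/q$.

## 3 Main Results of Convergence

We first describe all the states that such locking can produce. Define
$$\Gamma_i(\alpha)\equiv\partial\hat\psi_i(\alpha)+\frac{\beta}{2q(\alpha)}[-1,1],\qquad \Lambda\equiv\{x:\ -\partial_i\theta_1(x)\in\Gamma_i(x^i)\text{ for all } i\}. \tag{3}$$

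**Lemma 1.** Almost surely $\lambda_k$ is bounded. If $\hat\theta(\Lambda)$ is countable, then almost surely the limit points of $x_k$ form a connected subset of $\Lambda$.

For large $\beta$, the set $\Lambda$ contains every grid point. The next lemma removes the term in (3) that depends on $\beta$.

**Lemma 2.** Almost surely, for every $i$ and every rational $\alpha$: if $x_k^i\to\alpha$ and $\partial_i\theta_1(x_k)$ has a limit $\bar g$, then $-\bar g\in\partial\hat\psi_i(\alpha)$.

Informally, a locked coordinate oscillates with period of order $\eta_k^{-1/2}$, and the noise gives it an amplitude of order $\eta_k^{1/2}$. The multiplier sums this oscillation, so its fluctuations stay of order one as the stepsize vanishes. Eventually they break the lock.

**Theorem 1.** Let $\theta_1$ be convex. For every $\beta>0$ and every starting point, the following hold almost surely.

(i) $\operatorname{dist}(x_k,\mathcal S)\to0$.

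(ii) $\hat\theta(\bar y_t)\to\min\hat\theta$ and $\|\bar x_t-\bar y_t\|=O(1/t)$.

(iii) Every coordinate of $y_k$ changes infinitely often.

(iv) Suppose that $\mathcal S=\{x_*\}$ and that $1,x_*^1,\dots,x_*^d$ are linearly independent over $\mathbb Q$. Then the empirical distribution of $\lambda_1,\dots,\lambda_t$ tends to the uniform distribution on $\nabla\theta_1(x_*)+[-\beta/2,\beta/2]^d$. That of $y_1,\dots,y_t$ tends to the law that rounds each $x_*^i$ independently, upward with probability $\{x_*^i\}$.

**Remark 1.** Noise is necessary. Take $\mathcal Y=\{0,1\}$, $\mathcal X=[-1,2]$, $\theta_1(x)=-x$, $\theta_2=0$, $\beta=4$, $\eta_k=1/\sqrt k$ and $x_0=y_0=0$. With exact gradients, $y_k\equiv0$ and $x_k\to0$, the worst feasible point. With any noise satisfying Assumption 2, Theorem 1 gives $x_k\to1$.

### 3.1 Extension: Nonconvex $\theta_1$

The two lemmas do not require a convex loss.

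**Theorem 2.** Almost surely, if $x_k$ converges, its limit $x$ is stationary for the relaxation: $-\partial_i\theta_1(x)\in\partial\hat\psi_i(x^i)$ for all $i$. If $\theta_1$ is $C^2$, then for Lebesgue almost every $a\in\mathbb R^d$, the iterates for the loss $\theta_1+\langle a,\cdot\rangle$ converge almost surely.

### 3.2 Extension: The $\ell_0$ Penalty

The algorithm does not convexify every nonconvex block. Under hard thresholding it replaces $\gamma\|y\|_0$ by $\sum_iR(y^i)$, where
$$R(\alpha)\equiv\sum_{j=1}^\infty\min\Big\{\frac{\beta\alpha^2}{4},\ \frac{\gamma}{2j^2}\Big\}.$$
This function has slope $\sqrt{\beta\gamma/2}$ at $0^+$ and equals $\gamma\pi^2/12$ for $|\alpha|\ge\sqrt{2\gamma/\beta}$.

**Theorem 3.** Let $\mathcal X=\mathcal Y=\mathbb R^d$, let $\theta_2=\gamma\|\cdot\|_0$ with $\gamma>0$, and let $\theta_1$ be strongly convex. Then $x_k$ converges almost surely to a point $x$ with $-\partial_i\theta_1(x)\in\partial R(x^i)$ for all $i$, where $\partial R$ is the Clarke subdifferential.

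For example, take $\beta=1$, $\gamma=\frac12$ and $\theta_1(x)=\frac12(x-0.9)^2$. The original problem has the stationary points $0$ and $0.9$, but the limit lies in $\{0.45,\,0.5,\,0.6\}$.

## 4 Summary and Future Work

With a fixed penalty and persistent sampling noise, Stochastic ADMM on an integer grid solves the convex relaxation and keeps rounding its solution. Our results are asymptotic: apart from the feasibility bound, we prove no rate. The proofs also use the constraint $x=y$, the equal spacing of the grid and the smoothness of the expected loss. Rates, general constraints $Ax+By=b$, and the growth of the penalty needed to freeze $y_k$ remain open.

## 5 Appendix

Constants in $O(\cdot)$ may depend on the sample path unless stated otherwise. When we work with one coordinate we drop its index and write $g_k=\partial_i\theta_1(x_k)$.

### 5.1 A Noisy Oscillator

Since $1/h_k=\beta+1/\eta_{k+1}$, Assumption 3 gives $\sum_kh_k=\infty$ and $h_{k+1}=h_k+O(h_k^2)$. A *short window* at $k$ is a range of indices $l$ with $|l-k|=O(h_k^{-1/2})$. On it, $h_l/h_k\to1$ and $h_l^{-1/2}-h_k^{-1/2}=O(1)$.

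By Azuma's inequality and the Borel–Cantelli lemma, almost surely
$$\Big\|\sum_{j=k}^{l-1}h_j\delta_{j+1}\Big\|\le Ch_k\sqrt{(l-k)\log l}\quad\text{for all large $k$ and all } l>k.$$
If $\sum_{j=k}^{l-1}h_j=O(1)$, then $l-k=O(1/h_k)=O(k)$. Hence, uniformly in $l$,
$$\sum_{j=k}^{l-1}h_j\delta_{j+1}=\begin{cases}o(1)&\text{if }\sum_{j=k}^{l-1}h_j=O(1),\\ o(\sqrt{h_k})&\text{on short windows.}\end{cases}\tag{4}$$
We discard the null set where (4) fails.

**Lemma 3.** Let $u_k,w_k$ be adapted real sequences, and let $\delta_k$ be one coordinate of the noise. With probability zero do we have $u_k=O(1)$, $w_k=O(\sqrt{h_k})$ and
$$u_{k+1}=u_k+\beta w_k+O(h_k),\qquad w_{k+1}=w_k-h_k(u_k+\delta_{k+1})+O(h_k^2).$$

*Proof.* Fix an integer $K$ and then a large $k_0$. Let $T$ be the first time $k\ge k_0$ at which $(u_k,w_k)$ violates one of the four estimates with constant $K$. It suffices to show that $T<\infty$ almost surely. We work on $\{T>k_0\}$, and all constants in this proof are deterministic.

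Put $\kappa=K^2/(\beta\nu)^2$ and
$$V_k=\frac{w_k^2}{2h_k}+\frac{u_k^2}{2\beta}-\kappa u_kw_k .$$
Write $u,w,h,\delta$ for $u_k,w_k,h_k,\delta_{k+1}$. If $k+1<T$, then
$$\begin{aligned}
\frac{w_{k+1}^2}{2h_{k+1}}&\ge\frac{w^2}{2h}-w(u+\delta)+\frac h2(u+\delta)^2-O(h^{3/2}),\\
\frac{u_{k+1}^2}{2\beta}&\ge\frac{u^2}{2\beta}+uw-\frac K\beta h|u|,\\
u_{k+1}w_{k+1}&=uw+\beta w^2-hu(u+\delta)+O(h^{3/2}).
\end{aligned}$$
Since $\kappa u^2-K|u|/\beta\ge-\nu^2/4$, we obtain
$$V_{k+1}-V_k\ge Y_{k+1}\equiv\big((1+\kappa)hu-w\big)\delta+\frac h2\delta^2-\frac{\nu^2h}4-\kappa\beta w^2-Ch^{3/2}.$$
On $\{T>k\}$ we have $Y_{k+1}=-w\delta+O(h)=O(\sqrt h)$, and
$$\mathbb E[Y_{k+1}\mid\mathcal F_k]\ge\frac{\nu^2h}4-\kappa\beta w^2-O(h^{3/2}),\qquad \mathbb E[Y_{k+1}^2\mid\mathcal F_k]\ge\nu^2w^2-O(h^{3/2}).$$
With $\mu=2\kappa\beta/\nu^2$, the terms in $w^2$ cancel in the expansion of the exponential. Thus $\mathbb E[e^{\mu Y_{k+1}}\mid\mathcal F_k]\ge1+\mu\nu^2h_k/8$ when $k_0$ is large.

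Let $\tilde V_k=V_k$ for $k<T$ and $\tilde V_k=V_{T-1}+Y_T$ for $k\ge T$. This sequence is uniformly bounded, so for some $c>0$
$$\mathbb Ee^{\mu\tilde V_{k+1}}-\mathbb Ee^{\mu\tilde V_k}\ge c\,h_k\Pr(T>k).$$
The left sides have bounded partial sums and $\sum h_k=\infty$. Hence $\Pr(T=\infty)=0$. ∎

### 5.2 Proof of Lemma 1

Fix a coordinate. For $0\le n<N$ put $c_n=\psi(n+1)-\psi(n)$ and $I_n=c_n/\beta+[-\frac12,\frac12]$. Comparing $y_k$ with its two neighbors in Line 2, and using that $c_n$ is nondecreasing, we get
$$y_k\le n\ \Rightarrow\ e_k\le\max I_n,\qquad y_k>n\ \Rightarrow\ e_k\ge\min I_n. \tag{5}$$

**Claim 1.** *The sequence $e_k$ is bounded, $x_{k+1}-x_k=O(h_k)$, and $\operatorname{dist}(x_k,[0,N])=O(\sqrt{h_k})$. In particular, the projection in (2) is eventually inactive.*

The increments $e_k-e_{k-1}=x_k-y_k$ are bounded. By (2) and (5), there is a constant $H$ such that
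$$x_k=\Pi[x_{k-1}-\beta h_{k-1}(e_k+\rho_k)]\quad\text{with }|\rho_k|\le H-1,$$
and such that $y_k=N$ when $e_k>H$ and $y_k=0$ when $e_k<-H$. Call a maximal run of indices with $e_k>H$ an *upper excursion*. If it starts at $m$, its *overshoot* is $\zeta=x_m-N>0$. Lower excursions are symmetric, with overshoot $-x_m$.

During an upper excursion $e_k-e_{k-1}=x_k-N$, and $x_k$ falls by at least $\beta h_{k-1}$ per step until it reaches the lower end of $\mathcal X$. So the excursion is finite. Let $H_k=H$ if $x_k\ge N$, and $H_k=-H$ otherwise. The projection inequality tested at $N$ gives
$$(x_k-N)(x_k-x_{k-1})+\beta h_{k-1}(e_k-e_{k-1})(e_k-H_k)\le0 .$$
Hence $(x_k-N)^2+\beta h_k(e_k-H_k)^2$ does not increase unless $H_k$ switches. This happens at most once and adds at most $2H\sqrt{\beta h_m}$ to its square root. Therefore $|x_k-N|\le\zeta+C\sqrt{h_m}$ throughout an upper excursion. Likewise $|x_k|\le\zeta+C\sqrt{h_m}$ throughout a lower one.

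Suppose that a late upper excursion has $\zeta>K\sqrt{h_m}$, with $K$ a large constant. Go back from $m$ for $\lceil h_m^{-1/2}\rceil$ steps, stopping earlier if we meet the previous excursion. Along the way $x$ moves by $O(h_m)$ per step, so $x_j\ge N+\zeta-C\sqrt{h_m}$. Consequently $e$ rises by at least $(K-C)\sqrt{h_m}$ per step.

For large $K$, a full window of this kind cannot stay in $[-H,H]$. So we do meet the previous excursion, and it is a lower one because $e$ is rising. Its overshoot $\zeta'$ satisfies $N+\zeta\le\zeta'+o(1)$, whence $\zeta\le\zeta'-\frac12$.

By symmetry, every late excursion has either $\zeta\le K\sqrt{h_m}$ or $\zeta\le\zeta'-\frac12$. Overshoots are positive, so the first alternative holds from some time on. In such an upper excursion, $x_k$ falls below $N$ within a short window. Until then $e_k$ rises by $O(1)$, and afterwards it falls. Lower excursions are symmetric. So $e_k$ is bounded, and (2) gives $x_{k+1}-x_k=O(h_k)$.

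Finally, if $x_k-N\ge K'\sqrt{h_k}$, then $e$ rises by at least $K'-C$ in the next $\lceil h_k^{-1/2}\rceil$ steps. Hence $K'$ is bounded. The same argument applies at $0$, which proves Claim 1.

**Claim 2.** *For each $\alpha\in[0,N]$ and $\varepsilon>0$ there are $r>0$ and $\ell$ such that, over any $\ell$ consecutive indices with $|x_j-\alpha|\le r$, the mean of $\beta e_j$ is within $\varepsilon$ of $\Gamma(\alpha)$.*

Fix $r_0>0$. By (5), if $x_k\le n+1-r_0$ and $e_k>\max I_n$, then $e_k\le e_{k-1}-r_0$. So, while $x_k\le n+1-r_0$, the inequality $e_k\le\max I_n$ is reached in a bounded number of steps and then persists. The same holds for $e_k\ge\min I_n$ while $x_k\ge n+r_0$. This proves the claim for integer $\alpha$. For $\alpha\in(n,n+1)$ it allows us to assume $e_j\in I_n$.

Let $p/q$ be in lowest terms, and suppose that $q$ consecutive indices satisfy $e_j\in I_n$ and $|x_j-p/q|\le r$. Then
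$$\Big|\frac1q\sum_je_j-\frac{c_n}\beta\Big|\le\frac1{2q}+2qr. \tag{6}$$
To see this, translate $I_n$ to $[0,1]$. For some $\phi$, we have $e_j\equiv\phi+jp/q+t_j\pmod1$ with $|t_j|\le qr$. Hence $e_j\ge\{\phi+qr+jp/q\}-2qr$. These $q$ fractional parts are equally spaced, so their mean is at least $\frac12-\frac1{2q}$. Reflection gives the upper bound.

For rational $\alpha$, apply (6) with $p/q=\alpha$. For irrational $\alpha$, apply it with $r=2/q^2$ to a fraction with large $q$ and $|\alpha-p/q|<q^{-2}$. This proves Claim 2.

We state the last step in a form that also serves Theorem 3.

**Claim 3.** *Suppose that $x_k,e_k$ are bounded and the projection is eventually inactive. Suppose that the conclusion of Claim 2 holds, at every limit point of each coordinate, for closed intervals $\Gamma_i(\alpha)$. Suppose that outside a countable set these equal $\{R_i'(\alpha)\}$, where $R_i$ is Lipschitz. Define $\Lambda$ from $\Gamma_i$ as in (3), and let $\Phi(x)=\theta_1(x)+\sum_iR_i(x^i)$. If $\Phi(\Lambda)$ is countable, or if $x_k$ converges, then all limit points of $x_k$ lie in $\Lambda$.*

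Let $X$ be the piecewise linear path with $X(\sum_{j<k}h_j)=x_k$. It is Lipschitz, so any sequence $t_n\to\infty$ has a subsequence along which $X(t_n+\cdot)$ converges locally uniformly to some $Z$.

Fix $t$ and $\varepsilon$, and sum (2) over the time interval $[t_n+t,t_n+t+s]$ with $s$ small. The noise vanishes in the limit by (4), and the terms $h_k(e_k-e_{k-1})$ vanish by summation by parts. Cut the sum of $h_k\beta e^i_k$ into blocks of length $\ell$, and apply Claim 2 with $\alpha=Z^i(t)$. Letting $n\to\infty$, then $s\to0$, then $\varepsilon\to0$, we get
$$\dot Z^i(t)\in-\partial_i\theta_1(Z(t))-\Gamma_i(Z^i(t))$$
wherever the right derivative exists. In particular, $Z(0)\in\Lambda$ if $Z$ is constant on some interval $[0,s]$.

A Lipschitz function has derivative zero almost everywhere on the preimage of a countable set. So for almost every $t$ and each $i$, either $\dot Z^i=0$ or $\dot Z^i=-\partial_i\theta_1(Z)-R_i'(Z^i)$. It follows that
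$$\frac{d}{dt}\Phi(Z)=-\|\dot Z\|^2\quad\text{almost everywhere}. \tag{7}$$

Suppose that $\Phi(X(t))$ does not converge. Choose $c\notin\Phi(\Lambda)$ strictly between its lower and upper limits. Its upcrossings give $s>0$ and $t_n\to\infty$ with $\Phi(X(t_n))=c\le\Phi(X(t_n+s))$. By (7), a corresponding limit $Z$ is constant on $[0,s]$. Then $c\in\Phi(\Lambda)$, a contradiction. So $\Phi(X(t))$ converges, and by (7) every limit $Z$ is constant. This proves Claim 3.

Lemma 1 follows by taking for $R_i$ a Lipschitz extension of $\hat\psi_i|_{[0,N_i]}$. The limit set is connected because $x_k$ is bounded and $x_{k+1}-x_k\to0$. ∎

### 5.3 Proof of Lemma 2

Fix a coordinate and $\alpha=p/q\in[0,N]$ in lowest terms. By reflection, it suffices to exclude $-\bar g>c_n$, where $n=\lfloor\alpha\rfloor<N$. Subtract $c_n/\beta$ from $e_k$ and add $c_n$ to $g_k$. This preserves (2) and makes $I_n=[-\frac12,\frac12]$. We must show that
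$$\mathcal E=\{x_k\to\alpha\ \text{ and }\ g_k\to-\epsilon\text{ for some }\epsilon>0\}$$
is a null event.

Let $v_k,s_k,\bar\delta_k$ be the means of $x_j-\alpha$, $e_j$, $\delta_j$ over $k-q<j\le k$. Let $\Delta_k=\sum_{k-q<j\le k}y_j-p$. Then
$$e_k-e_{k-q}=qv_k-\Delta_k,\qquad s_k-s_{k-1}=v_k-\Delta_k/q. \tag{8}$$
Call $k$ a *forward slip* if $\Delta_k>0$ and a *backward slip* if $\Delta_k<0$. On $\mathcal E$, for large $k$:

- **(S1)** $e_k\le\frac12$ and $s_k\le\frac1{2q}+o(1)$.
- **(S2)** At a slip, $|\Delta_k|=1+o(1)$ and $\Delta_kv_k\ge0$.
- **(S3)** At a forward slip, $s_k=-\frac1{2q}+o(1)$.
- **(S4)** A forward slip occurs if $e_{k-q}+qv_k>\frac12$, and only if $e_{k-q}+qv_k\ge\frac12$.

For $q\ge2$, these follow from (6), (8) and $\Delta_k\in\mathbb Z$, because eventually $e_k\in I_n$. For $q=1$, the proof of Claim 2 shows that eventually $e_k\le\max I_n$, and $e_k\ge\min I_{n-1}$ if $n>0$. By (5), a forward slip has $e_k\ge\min I_n$ and a backward slip has $e_k\le\max I_{n-1}$. The four properties again follow from (8).

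Put $u_k=g_k+\beta s_k$. Averaging (2) over $q$ steps gives
$$v_{k+1}=v_k-h_k\big(u_k+\beta(s_k-s_{k-1})+\bar\delta_{k+1}\big)+O(h_k^2). \tag{9}$$
To restore martingale noise, define
$$w_k=v_k+h_k\Big(\beta s_{k-1}-\sum_{j=0}^{q-1}\frac{q-1-j}q\,\delta_{k-j}\Big).$$
Since $g_{k+1}-g_k=O(h_k)$, equations (8) and (9) yield
$$u_{k+1}=u_k+\beta w_k-\frac\beta q\Delta_{k+1}+O(h_k),\qquad w_{k+1}=w_k-h_k(u_k+\delta_{k+1})+O(h_k^2). \tag{10}$$

**Claim 4.** *On $\mathcal E$, the sequence $\omega_k\equiv w_k/\sqrt{h_k}$ is bounded.*

Let $k'=k+\lceil h_k^{-1/2}\rceil$, and suppose $|\omega_k|\ge K$ with $K$ large. For $k<j\le k'$ we have $v_j=w_k(1+O(1/K))$. By (S2), all these $v_j$ and all nonzero $\Delta_j$ have the same sign. Thus (8) gives $\sum|\Delta_j|\le q\sum|v_j|+C$.

Put $\tilde s_j=(s_j+s_{j-1})/2$. At a slip, $\tilde s_j\le o(1)$ by (S1) and (S2). Sum the identity $\frac12(s_j^2-s_{j-1}^2)=\tilde s_j(v_j-\Delta_j/q)$ and multiply by the common sign:
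$$\sum\tilde s_j|v_j|\le C+\frac1q\sum\tilde s_j|\Delta_j|\le C'+o(1)\sum|v_j| .$$
Divide by $(k'-k)|w_k|\ge K$. The mean of $s_j$ over the window is then at most $O(1/K)+o(1)$. For $K$ and $k$ large, (10) and (4) give
$$w_{k'}-w_k\ge\tfrac\epsilon2\sqrt{h_k}.$$

Since $w_k\to0$, we also have $w_k(h_{k'}^{-1/2}-h_k^{-1/2})\to0$. Hence $\omega_{k'}-\omega_k\ge\epsilon/4$ whenever $|\omega_k|\ge K$, and in every case $\omega$ changes by $O(1)$ over the window. Iterating $k\mapsto k'$ shows that $\omega_k$ is bounded below. If $\omega_k\ge K$ at a late time, this persists under the iteration, and $w$ is positive and increasing along it. That contradicts $w_k\to0$ and proves Claim 4.

Now consider the bounded complex sequence $z_k=u_k+\mathrm i\sqrt\beta\,\omega_k$. Take a short window at $k$ without slips, and freeze the normalization of $w$ at $\sqrt{h_k}$. Then (10) multiplies $z$ by $1-\mathrm i\sqrt{\beta h_k}$ at each step, up to errors whose partial sums are $o(1)$ by (4). Gronwall's inequality gives
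$$z_l=z_k\exp\big(-\mathrm i\sqrt{\beta h_k}\,(l-k)\big)+o(1). \tag{11}$$
So $z$ turns clockwise between slips. Put $a=\frac\beta{2q}-\epsilon$ and $b=\frac\beta{2q}+\epsilon$, so that $b>|a|$. Up to $o(1)$, properties (S1)–(S3) say the following.

- Always $\operatorname{Re}z\le a$, and slips leave $\operatorname{Im}z$ unchanged.
- A forward slip moves $\operatorname{Re}z$ from $a$ to $-b$. It raises $|z|^2$ by $b^2-a^2$.
- A backward slip starts from $\operatorname{Re}z\le-b$ and adds $a+b$ to it. It lowers $|z|^2$ by at least $b^2-a^2$.

**Claim 5.** *Almost surely on $\mathcal E$ there are infinitely many forward slips.*

By (10), Claim 4 and Lemma 3, there are infinitely many slips. Suppose that all late ones are backward. Just before each, $|z|\ge b-o(1)$. If a full turn without slips preceded it, (11) would give a time with $\operatorname{Re}z\ge b-o(1)$, which is impossible since $b>a$. So consecutive slips are at most one turn apart. By (11), $|z|^2$ then drops by at least $b^2-a^2-o(1)$ from each slip to the next. This cannot continue forever, which proves Claim 5.

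A forward slip may occur at almost zero velocity, and noise already drawn could then undo it. Call a forward slip $m$ *good* if
$$\sum_{j=m+1}^{m+t}\bar\delta_j\le\frac{\beta t}{8q}\quad\text{for all }t\ge1. \tag{12}$$

**Claim 6.** *Almost surely on $\mathcal E$ there are infinitely many good forward slips.*

Constants in the proof of this claim are deterministic. The negative part of $\delta_{k+1}$ is at most $M$ and has conditional mean at least $\nu^2/(2M)$. So there is $\delta_*>0$ with $\Pr(\delta_{k+1}\le-\delta_*\mid\mathcal F_k)\ge\delta_*$.

Let $\mathcal G_k$ be the event that $\delta_{k+1},\dots,\delta_{k+q+1}\le-\delta_*$ and that, for every $t$, the next $t$ noise terms sum to at most $\delta_*+\beta t/(8q)$. The maximal inequality for Hoeffding's exponential supermartingale gives
$$\Pr(\mathcal G_k\mid\mathcal F_k)\ge\pi_0\equiv\delta_*^{\,q+1}\big(1-e^{-\beta\delta_*/(4qM^2)}\big)>0 .$$

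Fix a small $r$ and a large $m_0$. Call $m\ge m_0$ *ready* if $|x_{m-q}-\alpha|\le r$ and $\frac12-r\le e_{m-q}\le\frac12$. For ready $m$, whatever the next $q$ samples are, $x$ moves by $O(h_m)$, the projection is inactive, and (S4) holds at $m$. Moreover, $y_j$ is determined by $\mathcal F_{m-q}$ for $m-q<j<m$. Indeed, $e_j$ stays in $I_n$, and $\alpha,\dots,(q-1)\alpha$ are at distance at least $1/q$ from the integers.

Summing (2) therefore gives an $\mathcal F_{m-q}$-measurable $B_m$ such that
$$e_{m-q}+qv_m-\tfrac12=h_m(B_m-P^m_m)+O(h_m^2),\qquad P^m_j\equiv\sum_{l=m-q+1}^j(m+1-l)\delta_l. \tag{13}$$
Let $\mathcal O_k\in\mathcal F_k$ be the event that some ready $m\in[k,k+q]$ satisfies $P^m_k=\min_{m-q\le j\le k}P^m_j$, together with one of the following:

- $k=m$ and $m$ is a forward slip;
- $k<m$ and $P^m_k\le B_m+\delta_*/2$.

On $\mathcal E$, every late forward slip $m$ is ready, and $P_m^m\le B_m+\delta_*/2$ by (S4) and (13). Hence $\mathcal O_k$ holds at a minimizer $k$ of $P^m_j$ over $m-q\le j\le m$. By Claim 5, $\mathcal O_k$ occurs infinitely often.

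We next check that on $\mathcal O_k\cap\mathcal G_k$ the index $m$ is a good forward slip. If $k<m$, then $P_m^m\le P^m_k-\delta_*\le B_m-\delta_*/2$, so $m$ is a forward slip by (13). In both cases $P^m_m=\min_jP^m_j$. That is, all tail sums of the terms $(m+1-l)\delta_l$, $m-q<l\le m$, are nonpositive.

The contribution of these $\delta_l$ to the sum in (12) is
$$\sum_{l=m-q+1}^m\frac{\min(t,\ l+q-1-m)}{q\,(m+1-l)}\cdot(m+1-l)\delta_l .$$
The first factor is nonnegative and nondecreasing in $l$, so this is nonpositive by Abel summation. The contribution of the $\delta_l$ with $l>m$ is an average of sums $\delta_{m+1}+\dots+\delta_{m+t'}$ with $0\le t'\le t$. On $\mathcal G_k$ each is at most $\beta t/(8q)$. Thus (12) holds.

Let $\mathcal A_l$ be the event that a good forward slip occurs at or after time $l$. We have shown that $\Pr(\mathcal A_l\mid\mathcal F_k)\ge\pi_0$ on $\mathcal O_k$ for $k\ge l$. By Lévy's zero–one law this conditional probability tends to $\mathbf 1_{\mathcal A_l}$. So every $\mathcal A_l$ occurs almost surely on $\mathcal E$, which proves Claim 6.

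**Claim 7.** *On $\mathcal E$ there are only finitely many good forward slips.*

Suppose otherwise, and let $m\to\infty$ along good forward slips. Then $u_m=-b+o(1)$ and $v_m\ge0$. By Claim 4 we can choose $\varrho>0$ so that, in the absence of slips, $u$ moves by at most $\beta/(16q)$ in $\varrho h_m^{-1/2}$ steps.

We show by induction that this window after $m$ contains no slip. Suppose there is none strictly between $m$ and $k$. Then $k$ is not a forward slip, because $u$ would have had to rise by $a+b-o(1)=\beta/q-o(1)$. Also $u_j\le-3b/4$ and $s_j-s_{j-1}\le o(1)$ for $m\le j<k$. Since $\beta/(8q)\le b/4$, (9) and (12) give
$$v_k\ge\tfrac b3\,h_m(k-m)>0 .$$
By (S2), $k$ is not a backward slip either.

At the end of the window, $\operatorname{Im}z\ge c$ for some $c>0$ independent of $m$, and $|z|\ge b-o(1)$ by (11). We may take $c\le\sqrt{b^2-a^2}$. Along the clockwise arc from such a point to the line $\operatorname{Re}z=a$, the imaginary part stays above $c-o(1)$.

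Since $\operatorname{Re}z\le a+o(1)$, a slip must occur within half a turn. It is forward, because $v>0$ at that time. It raises $|z|^2$ by $b^2-a^2-o(1)$ and again leaves $\operatorname{Im}z\ge c-o(1)$. We can repeat this any fixed number $J$ of times, so $\limsup|z_k|^2\ge J(b^2-a^2)$ for every $J$. This contradicts Claim 4 and proves Claim 7.

Claims 6 and 7 give $\Pr(\mathcal E)=0$. A countable union over $i$ and $\alpha$ completes the proof. ∎

### 5.4 Proof of Theorem 1 and Remark 1

*(i).* A point of $\Lambda$ minimizes the convex function $\hat\theta$ on the affine subspace obtained by fixing its rational coordinates. There are countably many such subspaces. On the set of minimizers in each one, $\hat\theta$ is constant. So is $\nabla\theta_1$: the function $\theta_1$ must be affine on the segment between two minimizers, and a differentiable convex function has constant gradient on such a segment. Hence $\hat\theta(\Lambda)$ and $\nabla\theta_1(\Lambda)$ are countable.

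By Lemma 1, the limit set $\mathcal L$ of $x_k$ is a connected subset of $\Lambda$. The set $\nabla\theta_1(\mathcal L)$ is connected and countable, so $\nabla\theta_1(x_k)$ has a limit $\bar g$.

The projection of $\mathcal L$ on coordinate $i$ is an interval. By (3), $-\bar g^i\in\partial\hat\psi_i(\alpha)$ at its irrational points. If the interval is nondegenerate, this extends to all its points because $\partial\hat\psi_i$ has a closed graph. If it is a single rational point, Lemma 2 gives the same inclusion. Therefore $\mathcal L\subset\mathcal S$.

*(ii).* We have $\bar x_t-\bar y_t=e_t/t=O(1/t)$. Since $\mathcal S$ is convex, (i) gives $\operatorname{dist}(\bar y_t,\mathcal S)\to0$. Finally, $\hat\theta$ is continuous on $\operatorname{conv}\mathcal Y$.

*(iii).* Suppose that a coordinate of $y_k$ eventually equals $n$. Then $x_k-n=e_k-e_{k-1}$, and the last argument of Claim 1 gives $x_k-n=O(\sqrt{h_k})$. The derivation of (10) uses only Claim 1, so (10) holds with $\alpha=n$, $q=1$ and $\Delta_k=0$. By Lemma 3 this has probability zero.

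*(iv).* Let $n_i=\lfloor x_*^i\rfloor$. By the proof of Claim 2, eventually $e_k^i\in I_{n_i}$. By optimality, this interval is centered at $-\partial_i\theta_1(x_*)/\beta$.

Modulo $\mathbb Z^d$ we have $e_{k+1}-e_k\to x_*$. So every weak limit of the empirical measures of $e_k$ on the torus is invariant under translation by $x_*$. By rational independence its nonconstant Fourier coefficients vanish, and it is uniform. The boundary of the cube is a null set, so the statement about $\lambda_k=-\beta e_k$ follows.

Finally, $y^i_{k+1}$ equals $n_i+1$ if $e_k^i+x_{k+1}^i-n_i>\max I_{n_i}$, and equals $n_i$ under the reverse strict inequality. Under the uniform limit, the upward events are independent and have probabilities $\{x_*^i\}$. ∎

*Remark 1.* Consider the recursion with $y_k=0$ and no projection, and put $u_k=4e_k-1$. Then $x_{k-1}=x_k+\eta_ku_k$ and $u_{k-1}=u_k-4x_k$. Hence $E_k=x_k^2+\eta_ku_k^2/4$ satisfies $(1+4\eta_k)E_k\le E_{k-1}$, where $\eta_0=1$ and $E_0=\frac14$. It follows that $E_k\le1/(4+16\sqrt k)$. Thus $|x_k|<1$, $x_k\to0$, $|u_k|\le\frac12$ and $e_k\le\frac38$. So the projection is inactive and Line 2 always returns $0$, and this recursion is the algorithm. ∎

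### 5.5 Proof of Theorem 2

If $x_k$ converges, its limit lies in $\Lambda$ by Claim 3. This gives stationarity in the irrational coordinates, and Lemma 2 gives it in the rational ones.

For the second statement, classify the points of $\Lambda$ by the set $J$ of their rational coordinates, the values of these coordinates, and the integer parts of the others. There are countably many classes. Within a class, the free coordinates solve
$$\partial_i\theta_1(x)=-a^i-\hat\psi_i'(x^i),\qquad i\notin J,$$
and the right side is constant. By Sard's theorem, for almost every $a$ it is a regular value of the $C^1$ map on the left, for all classes at once. The solutions in each class are then isolated, so $\Lambda$ is countable. By Lemma 1 the limit set is a single point. ∎

### 5.6 Proof of Theorem 3

Let $\tau=\sqrt{2\gamma/\beta}$. In each coordinate, Line 2 gives $e_{k+1}=e_k+x_{k+1}$ if $|e_k+x_{k+1}|<\tau$, and $e_{k+1}=0$ if $|e_k+x_{k+1}|>\tau$. At a tie it gives one of the two. So $|e_k|\le\tau$. Then (2) is a gradient step on a smooth, strongly convex function with a bounded perturbation of the gradient, and $x_k$ is bounded by a deterministic constant.

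Let $\alpha\ne0$ and $J=\#\{j\ge1:j|\alpha|<\tau\}$. Suppose first that $\tau/|\alpha|$ is not an integer. While $x_k$ stays near $\alpha$, the sequence $e_k$ is reset after a bounded time and then runs through cycles close to $0,\alpha,\dots,J\alpha$. The mean of $\beta e_k$ is therefore close to $\beta J\alpha/2=R'(\alpha)$.

If $\tau/|\alpha|$ is an integer, a cycle may have one more term. The mean then lies, up to a small error, between the one-sided derivatives of $R$. So the conclusion of Claim 2 holds with $\Gamma(\alpha)=\partial R(\alpha)$ for $\alpha\ne0$, and trivially with $\Gamma(0)=[-\beta\tau,\beta\tau]$.

The function $R$ is Lipschitz, and it is convex on each interval between its breakpoints $0,\pm\tau/j$. Assign to each coordinate either a breakpoint or one of these intervals. By strong convexity, each of the resulting countably many cells contains at most one point of $\Lambda$. By Claim 3 and connectedness of the limit set, $x_k$ converges to a point $x\in\Lambda$.

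It remains to treat a coordinate with $x^i=0$, where $\partial R(0)=[-\beta\tau/2,\beta\tau/2]$. Divide that coordinate of $x_k,y_k,e_k,g_k,\delta_k$ by $\tau$. Then subtract $\frac12$ from $e_k$ and add $\beta/2$ to $g_k$. In the notation of Section 5.3, take $p=0$ and $q=1$, so that $v_k=x_k$, $s_k=e_k$ and $\Delta_k=y_k$.

Now $-\frac32\le e_k\le\frac12$. A slip occurs if $e_{k-1}+x_k$ lies outside this interval, and only if it lies outside its interior. At a slip, $e_k=-\frac12$ and $\Delta_k=e_{k-1}+x_k+\frac12$. Hence (S1)–(S4) hold. For $q=1$, Claims 4–7 use only these properties, boundedness and (2). They exclude $-\partial_i\theta_1(x)>\beta\tau/2$, and reflection excludes $\partial_i\theta_1(x)>\beta\tau/2$. ∎
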